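# A Short Proof that Disjunctive Logic Programs Capture Finite Pure GK Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji and Strass gave a polynomial translation from finite pure theories of the logic of grounded knowledge (GK) into disjunctive logic programs. We give a short, self-contained proof that the answer sets of their program describe exactly the consistent GK models. The proof fixes the truth values of the modal atoms first. The encoding then splits into independent satisfiability tests, and the minimization of knowledge has to be treated only once. Consistency is used in the original proof but is missing from the original statement, and it cannot be omitted for that program. Our argument also shows that deleting three conjuncts from the encoding yields a program that captures all GK models, consistent or not.

## 1 Introduction

The logic of GK of Lin and Shoham [1992] separates what an agent knows, written $\mathbf K$, from what it assumes, written $\mathbf A$. Knowledge is minimized while the assumptions are held fixed, and the outcome is accepted if the two coincide. Propositional default logic and autoepistemic logic [Lin and Shoham, 1992], general logic programs [Lin and Zhou, 2011] and the logic of universal causation [Ji and Lin, 2012] can all be expressed in this way.

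Ji and Strass [2014a] went in the opposite direction. They map a finite pure GK theory, in which each atom lies under exactly one modal operator, to a disjunctive program of polynomial size. Their main theorem recovers the GK models from the answer sets of this program. Its proof passes through three successive characterizations of Kripke models and GK models by interpretations of an enlarged vocabulary, and it invokes a theorem of Lin and Shoham.

In this paper we prove the theorem, for the same program, from the definitions alone. Once the modal atoms have truth values, all the witness formulas of the encoding are handled by one observation: formulas with disjoint vocabularies are jointly satisfiable iff each is satisfiable. The program reduces to three tests on those truth values. Comparing the tests with the definition of a GK model then takes only a few inclusions between deductively closed sets.

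The original statement needs one correction. The definitions allow GK models in which every formula is known, and the program misses these (Example 2). Ji and Strass work with consistent knowledge in their proof, and we make this condition explicit. We also prove the statement without the condition, for a slightly smaller program.

Section 2 recalls the definitions. Section 3 gives the translation and the results, and compares them with earlier work. Section 4 concludes. All proofs are in the Appendix.

## 2 Preliminaries

We use a propositional language with $\top$ and $\bot$. An interpretation of a set of atoms is identified with the set of literals that it makes true. For a set $X$ of formulas, $\mathit{Th}(X)$ is the set of its classical consequences, and $X$ is *closed* if $X=\mathit{Th}(X)$. A *belief set* is a consistent closed set.

### Logic Programming

*Nested expressions* [Lifschitz, Tang, and Turner, 1999] are formed from literals, $\top$ and $\bot$ by means of "$\mathit{not}$", "," and ";". A set $S$ of literals satisfies a literal if it contains it, and the three connectives are evaluated as negation, conjunction and disjunction. A *program* $\Pi$ is a finite set of rules $H\gets B$, where $H$ and $B$ are nested expressions. The set $S$ satisfies this rule if it satisfies $H$ or does not satisfy $B$.

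The *reduct* $\Pi^S$ replaces each outermost expression $\mathit{not}\,F$ by its truth value in $S$. In particular, $S$ satisfies $\Pi$ iff it satisfies $\Pi^S$. A consistent set $S$ of literals is an *answer set* of $\Pi$ if it satisfies $\Pi^S$ and none of its proper subsets does.

A *clause form* of a formula $F$ is a finite set of clauses whose atoms are those of $F$ and possibly some fresh ones, such that an interpretation of the atoms of $F$ satisfies $F$ iff it extends to a model of the clauses. Any choice will do below. The construction of Tseitin [1968] has linear size. We write $\mathit{tr}_c(F)$ for a clause form of $F$ in which each clause $p_1\lor\dots\lor p_r\lor\neg q_1\lor\dots\lor\neg q_s$ is written as the rule $p_1;\dots;p_r\gets q_1,\dots,q_s$.

### The Logic of GK

A *Kripke interpretation* $M$ consists of a set of worlds, each carrying a propositional interpretation, two accessibility relations $R_K$ and $R_A$, and an actual world. For propositional $\phi$, it satisfies $\mathbf K\phi$ if $\phi$ holds at every $R_K$-successor of the actual world. The set of these $\phi$ is denoted by $\mathbf K(M)$. Satisfaction of $\mathbf A\phi$ and the set $\mathbf A(M)$ are defined in the same way from $R_A$. Both sets are closed.

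A *pure GK theory* $T$ is a set of Boolean combinations of formulas $\mathbf K\phi$ and $\mathbf A\phi$ with $\phi$ propositional. A model $M$ of $T$ is a *GK model* if

- $\mathbf K(M)=\mathbf A(M)$, and
- no model $M'$ of $T$ has $\mathbf A(M')=\mathbf A(M)$ and $\mathbf K(M')\subsetneq\mathbf K(M)$.

We call a GK model *consistent* if $\mathbf K(M)$ is consistent.

## 3 Main Result: From Pure GK to Disjunctive ASP

Fix a finite pure GK theory $T$. Let $\mathcal K$ and $\mathcal A$ be the sets of formulas to which $\mathbf K$ and $\mathbf A$, respectively, are applied in $T$. Introduce fresh atoms, called *labels*:
$$L_K=\{k_\phi\mid\phi\in\mathcal K\},\qquad L_A=\{a_\phi\mid\phi\in\mathcal A\},\qquad L=L_K\cup L_A.$$
The formula belonging to a label $x$ is written $\phi_x$. Let $t$ be the conjunction of $T$, with each $\mathbf K\phi$ replaced by $k_\phi$ and each $\mathbf A\phi$ by $a_\phi$.

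For sets $X,Y$ of formulas, $F[X,Y]$ is the result of substituting truth values for the labels in $F$, making $k_\phi$ true iff $\phi\in X$ and $a_\phi$ true iff $\phi\in Y$. It depends only on $X\cap\mathcal K$ and $Y\cap\mathcal A$. Note that $t[X,Y]$ is simply true or false. A *guess* is a pair $(P,Q)$ with $P\subseteq\mathcal K$ and $Q\subseteq\mathcal A$.

The encoding uses copies of the original vocabulary, indexed by the labels and by three more tags $k$, $a$ and $\varepsilon$. The copies are pairwise disjoint and contain no labels, and copy $\varepsilon$ is the original vocabulary itself. Write $\phi^i$ for $\phi$ in copy $i$. For $N\subseteq L$, define the *soundness* and *witness* formulas
$$\mathit{Snd}_N^{\,i}=\bigwedge_{x\in N}(x\supset\phi_x^i),\qquad
\mathit{Wit}_N=\bigwedge_{x\in N}\bigl(\neg x\supset(\neg\phi_x^x\land\mathit{Snd}_N^{\,x})\bigr).$$
Up to the order of conjuncts, the two central formulas of Ji and Strass are
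$$\begin{aligned}
\Phi_T&=t\land(\mathit{Snd}_{L_K}^{\,k}\land\mathit{Wit}_{L_K})\land(\mathit{Snd}_{L_A}^{\,a}\land\mathit{Wit}_{L_A}),\\
\Psi_T&=t\land(\mathit{Snd}_{L}^{\,\varepsilon}\land\mathit{Wit}_{L}).
\end{aligned}$$
The three parenthesized *blocks* have the same shape, so a single argument covers them.

**Proposition 1.** *Let $(P,Q)$ be a guess. The formula $\Phi_T[P,Q]$ is satisfiable iff $t[P,Q]$ is true and there are belief sets $X,Y$ with $X\cap\mathcal K=P$ and $Y\cap\mathcal A=Q$. The formula $\Psi_T[P,Q]$ is satisfiable iff the same holds with $X=Y$.*

**Example 1.** Let $T=\{\neg\mathbf A\neg p\supset(\mathbf Kp\lor\mathbf K(p\land q))\}$. The guess $(\{p\land q\},\emptyset)$ makes $t$ true. It nevertheless makes $\Phi_T$ unsatisfiable, because a belief set containing $p\land q$ contains $p$. Exactly three guesses make $\Psi_T$ satisfiable:
$$(\{p\},\emptyset),\qquad(\emptyset,\{\neg p\}),\qquad(\{p,\,p\land q\},\emptyset).$$

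The program has three more ingredients.

- $\mathit{tr}_{ne}(T)$ is $\Psi_T$ with implications eliminated, negations pushed down to the atoms, and $\land,\lor$ written as "," and ";".
- $T^*$ is $\Phi_T$ with each atom $p\notin L_A$ renamed to a fresh atom $p^*$. The atoms $k_\phi^*$ do not count as labels.
- With $\widehat\phi$ denoting $\phi$ in one more fresh copy of the vocabulary,
$$\Theta_T=\bigwedge_{\phi\in\mathcal K}(k_\phi\supset\widehat\phi)\ \land\ \neg\bigwedge_{\phi\in\mathcal A}(a_\phi\supset\widehat\phi).$$

$$\begin{array}{rrll}
(1)&\bot&\gets\mathit{not}\ \mathit{tr}_{ne}(T)\\
(2)&p;\neg p&\gets\top&(p\text{ an atom of }\Psi_T)\\[4pt]
(3)&u;H&\gets B&(H\gets B\text{ in }\mathit{tr}_c(T^*))\\
(4)&u;c_{\phi_1};\dots;c_{\phi_m}&\gets\top&(\mathcal K=\{\phi_1,\dots,\phi_m\})\\
(5)&u&\gets c_\phi,\ \mathit{not}\ k_\phi&(\phi\in\mathcal K)\\
(6)&u&\gets k^*_\phi,\ \mathit{not}\ k_\phi&(\phi\in\mathcal K)\\
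(7)&u&\gets c_\phi,\ k^*_\phi,\ \mathit{not}\ \neg k_\phi&(\phi\in\mathcal K)\\
(8)&u;c_\phi;k^*_\phi&\gets\mathit{not}\ \neg k_\phi&(\phi\in\mathcal K)\\
(9)&p&\gets u&(p\notin L\text{ an atom of }\mathit{tr}_c(T^*))\\
(10)&c_\phi&\gets u&(\phi\in\mathcal K)\\
(11)&\bot&\gets\mathit{not}\ u\\[4pt]
(12)&v;H&\gets B&(H\gets B\text{ in }\mathit{tr}_c(\Theta_T))\\
(13)&p&\gets v&(p\notin L\text{ an atom of }\mathit{tr}_c(\Theta_T))\\
(14)&\bot&\gets\mathit{not}\ v
\end{array}$$

*Figure 1: The program $\mathit{tr}_{lp}(T)$ of Ji and Strass, with their rule numbers. The atoms $u$, $v$ and $c_\phi$ are fresh. Rules (9) and (13) also cover any auxiliary atoms of the clause forms.*

The *guess of* a set $S$ of literals is $(P_S,Q_S)$, where $P_S=\{\phi\in\mathcal K\mid k_\phi\in S\}$ and $Q_S=\{\phi\in\mathcal A\mid a_\phi\in S\}$. The next statement says what the program computes. Its proof does not involve the semantics of GK.

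**Proposition 2.** *A guess $(P,Q)$ is the guess of an answer set of $\mathit{tr}_{lp}(T)$ iff*

- *(a) $\Psi_T[P,Q]$ is satisfiable,*
- *(b) $Q\subseteq\mathit{Th}(P)$, and*
- *(c) $\Phi_T[P',Q]$ is unsatisfiable for every $P'\subsetneq P$.*

**Example 1 (continued).** Of the three guesses that satisfy (a), the second violates (b), and the third violates (c) with $P'=\{p\}$. The first passes both tests, since $t[\emptyset,\emptyset]$ is false.

Let $\mathit{tr}^\circ_{lp}(T)$ be the program built in the same way after deleting the first conjunct of each block, that is, $\mathit{Snd}_{L_K}^{\,k}$, $\mathit{Snd}_{L_A}^{\,a}$ and $\mathit{Snd}_L^{\,\varepsilon}$. The witness formulas stay as they are.

**Theorem 1.** *Let $T$ be a finite pure GK theory and $M$ a Kripke interpretation.*

1. *(Ji and Strass) $M$ is a consistent GK model of $T$ iff $\mathit{tr}_{lp}(T)$ has an answer set $S$ with $\mathbf K(M)=\mathbf A(M)=\mathit{Th}(P_S)$.*
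2. *$M$ is a GK model of $T$ iff $\mathit{tr}^\circ_{lp}(T)$ has an answer set $S$ with $\mathbf K(M)=\mathbf A(M)=\mathit{Th}(P_S)$.*

Part 1 is Theorem 1 of Ji and Strass [2014a] with the word "consistent" added. Their proof uses this condition at its first step, where it chooses models of $\mathbf K(M)$ and $\mathbf A(M)$. The condition is automatic if the accessibility relations are serial. In general, the statement is false without it.

**Example 2.** Let $T=\{\mathbf Kp,\mathbf K\neg p\}$. Every model of $T$ knows every formula, so a Kripke interpretation with two empty relations is a GK model. But $\Psi_T$ entails $p\land\neg p$, so $\mathit{tr}_{lp}(T)$ has no answer set.

**Computational complexity.** If $T$ has $n$ symbols, there are at most $n$ labels, and each soundness formula has $O(n)$ symbols. With linear clause forms, both programs therefore have $O(n^2)$ symbols and can be computed in polynomial time.

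**Related work.** The translation, including its witnesses and the three tests it implements, is due to Ji and Strass [2014a; 2014b]. It generalizes a translation of Ji and Lin [2013] and draws on the encoding of circumscription by Janhunen and Oikarinen [2004]. The mechanism behind Proposition 2 is the saturation technique of Eiter and Gottlob [1995], which Eiter and Polleres [2006] develop for general guess-and-check programs.

Describing a preferred model by the truth values of its modal atoms is also an established method. The closest instance is Rosati's [1999] treatment of the logic of minimal belief and negation as failure, which leads to decision procedures rather than logic programs. Claim 1 in our proof of Theorem 1 is known from Lin and Shoham [1992, Theorem 3.5], and Rosati's Theorem 4.7 is its counterpart. We include its two-line proof.

The only earlier proof of part 1 that we know is in the appendix of Ji and Strass [2014a]. That argument relates Kripke models to models of $\Phi_T$, extends the relation to GK models, restates it for $\Psi_T$ without a separate proof, and finally passes to answer sets. On the way it assembles three interpretations of the enlarged vocabulary literal by literal. Our proof saves work in three places.

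- Substituting the guess first makes the copies independent, so none of these interpretations has to be assembled or verified.
- The formulas $\Phi_T$ and $\Psi_T$ are treated together, so no characterization has to be transferred from one to the other.
- Minimality of knowledge is compared with minimality of guesses once, by intersecting a competing belief set with the candidate.

## 4 Discussion

For finite pure theories, the program of Ji and Strass captures exactly the consistent GK models. The three soundness conjuncts are all that excludes the inconsistent ones.

The proof also identifies the one-to-one correspondence behind the theorem. It holds between the knowledge sets of the captured GK models and the *guesses* of answer sets. Different answer sets can have the same guess, because the witness copy of a true label is unconstrained. To list each knowledge set once, a solver should therefore project the answer sets onto the labels.

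## Appendix

**Proof of Proposition 1.** Consider a block $\mathit{Snd}_N^{\,i}\land\mathit{Wit}_N$. Let $\Gamma$ and $\Delta$ consist of the formulas $\phi_x$ for those $x\in N$ that the guess makes true and false, respectively. After substitution, the block is equivalent to
$$\Bigl(\bigwedge\Gamma\Bigr)^{i}\ \land\bigwedge_{x\in N\text{ false}}\Bigl(\neg\phi_x\land\bigwedge\Gamma\Bigr)^{x}.$$
These conjuncts have disjoint vocabularies. So the block is satisfiable iff $\Gamma$ is consistent and entails no member of $\Delta$. This holds iff some belief set $X$ contains $\Gamma$ and is disjoint from $\Delta$, for if any belief set does, then $\mathit{Th}(\Gamma)$ does.

The condition on $X$ reads $X\cap\mathcal K=P$ for $N=L_K$ and $X\cap\mathcal A=Q$ for $N=L_A$. For $N=L$ it is both equations. Since the two blocks of $\Phi_T$ share no atoms, the proposition follows. ∎

**Proof of Proposition 2.** The atoms of the program fall into three disjoint sets:

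- the atoms of $\Psi_T$, which include all labels;
- the set $U$ consisting of $u$ and the heads of (9) and (10);
- the set $V$ consisting of $v$ and the heads of (13).

Only atoms of the first kind occur under $\neg$. By minimality, an answer set contains only literals that occur in the program. Rules (2), (9)–(11), (13) and (14) therefore force it to have the form
$$S=I\cup U\cup V,\qquad I\text{ an interpretation of the atoms of }\Psi_T.$$
Every set of this form satisfies (2)–(14), and it satisfies (1) iff $I\models\Psi_T$. Such an $I$ with guess $(P,Q)$ exists iff (a) holds. Fix any such $I$. It remains to show that $S$ is minimal for its reduct iff (b) and (c) hold.

In the reduct, (1), (11) and (14) have body $\bot$. The subsets of $S$ that satisfy (2) are the sets $I\cup U'\cup V'$ with $U'\subseteq U$ and $V'\subseteq V$. Rules (3)–(10) constrain only $U'$ and hold for $U'=U$. Rules (12) and (13) constrain only $V'$ and hold for $V'=V$. A proper subset $U'$ satisfies (9) and (10) iff it omits $u$, and a proper subset $V'$ satisfies (13) iff it omits $v$. Hence $S$ fails to be minimal iff, with $I$ fixed, the reduct of (3)–(8) can be satisfied without $u$, or (12) can be satisfied without $v$.

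*Without $u$.* Put $P'=\{\phi\mid k^*_\phi\in U'\}$ and $C=\{\phi\mid c_\phi\in U'\}$. Rules (5) and (6) say that $C,P'\subseteq P$. Rules (7) and (8) say that each member of $P$ lies in exactly one of $C$ and $P'$. Rule (4) says that $C\neq\emptyset$. Together they say that $P'\subsetneq P$ and $C=P\setminus P'$. Rules (3) express the clause form of a renamed copy of $\Phi_T$, so the remaining atoms of $U'$ can be chosen to satisfy them iff $\Phi_T[P',Q]$ is satisfiable. Thus a suitable $U'$ exists iff (c) fails.

*Without $v$.* Rules (12) can be satisfied iff $\Theta_T[P,Q]$ is satisfiable, that is, iff some model of $P$ falsifies a member of $Q$. Thus a suitable $V'$ exists iff (b) fails. ∎

**Proof of Theorem 1.** *Part 1.* Since $T$ is pure, a Kripke interpretation $M'$ is a model of $T$ iff $t[\mathbf K(M'),\mathbf A(M')]$ is true. Any closed sets $X,Y$ occur as $\mathbf K(M'),\mathbf A(M')$: take all interpretations as worlds, and let $R_K$ lead to the models of $X$ and $R_A$ to those of $Y$. Also, a closed subset of a belief set is a belief set. So $M$ is a consistent GK model iff $\mathbf K(M)=\mathbf A(M)=E$ for a belief set $E$ such that
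$$t[E,E]\text{ is true, and }t[X,E]\text{ is false for every belief set }X\subsetneq E.\tag{$*$}$$

By Proposition 2, we must show that these $E$ are exactly the sets $\mathit{Th}(P)$ for guesses $(P,Q)$ satisfying (a)–(c). Say that a belief set $E$ and a guess $(P,Q)$ *match* if
$$E=\mathit{Th}(P),\qquad P=E\cap\mathcal K,\qquad Q=E\cap\mathcal A.$$
The following three claims suffice.

*Claim 1: A belief set $E$ satisfying $(*)$ matches the guess $(E\cap\mathcal K,E\cap\mathcal A)$.* The belief set $X=\mathit{Th}(E\cap\mathcal K)\subseteq E$ has $X\cap\mathcal K=E\cap\mathcal K$. So $t[X,E]$ is true, and $(*)$ gives $X=E$.

*Claim 2: If a guess $(P,Q)$ satisfies (a) and (b), then $E=\mathit{Th}(P)$ is a belief set that matches it.* Proposition 1 gives a belief set $X$ with $X\cap\mathcal K=P$ and $X\cap\mathcal A=Q$. By (b), $P\cup Q\subseteq E\subseteq X$. So $E$ is a belief set and meets $\mathcal K$ and $\mathcal A$ in the same sets as $X$.

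*Claim 3: If $E$ and $(P,Q)$ match, then $(*)$ is equivalent to (a)–(c).* Condition (b) is automatic, and by Proposition 1, (a) says that $t[E,E]$ is true. By Proposition 1 again, where we may take $Y=E$, (c) says that $t[X,E]$ is false for every belief set $X$ with $X\cap\mathcal K\subsetneq P$. This is equivalent to the second half of $(*)$:

- A belief set $X\subsetneq E=\mathit{Th}(P)$ cannot contain $P$, so it has $X\cap\mathcal K\subsetneq P$.
- A belief set $X$ with $X\cap\mathcal K\subsetneq P$ can be replaced by the belief set $X\cap E$, which meets $\mathcal K$ in the same set and is therefore a proper subset of $E$.

*Part 2.* Read "belief set" as "closed set" throughout, and drop the word "consistent". In the proof of Proposition 1, the deletion removes just the conjunct $(\bigwedge\Gamma)^i$, and with it the requirement that $\Gamma$ be consistent. The proof of Proposition 2 does not use the deleted conjuncts, as all labels still occur in $t$. Beyond the two propositions, the proof of part 1 uses only that belief sets are closed and that their closed subsets are belief sets. It therefore applies unchanged. ∎
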